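# Sensing Mutual Information with Random Signals for Arbitrary Target Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random signals provide less sensing mutual information (SMI) than deterministic signals with the same covariance. For Gaussian targets probed by $K$ streams over $N\ge K$ frames, the loss has been estimated at no more than $K$ frames. This paper asks how large it can be for an arbitrary target. We assume white Gaussian noise, a signal known to the receiver, and a target response with finite second moment. We first prove that any unitarily invariant full-rank signal is at least as informative as an orthogonal signal whose power is scaled by the zero-forcing gain. For Gaussian signals, the worst-case loss is then shown to be of order $K+\sqrt N$ frames. It is asymptotic to $\sqrt{N/2\pi}$ when $K\ll\sqrt N$, where a rarely present target is the worst. When $K\gg\sqrt N$, a white Gaussian target is asymptotically the worst, and we obtain the exact constant. When $K$ is comparable to $\sqrt N$, only the order is determined.

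## I. Introduction

Integrated sensing and communication systems probe their surroundings with signals that carry data. The sample covariance of such signals fluctuates, which degrades sensing [1], [2]. Xie, Liu, Xie, Jiang and Song [3] measured the degradation by the ratio between the SMI with Gaussian signals and the SMI with deterministic signals. From a large-system expression, they bounded this ratio below by $(N-K)/N$, and interpreted $K$ as a loss of sensing degrees of freedom (DoF). That bound assumes a Gaussian target response. However, a response generated by unknown angles, or by a target that may be absent, is far from Gaussian.

The analysis was continued in [4], [5], and [4] lists the non-Gaussian case as future work. For general priors, Jensen's inequality gives an upper bound on the SMI [2], and random subspaces of different dimensions were compared in [6]. Limiting formulas are known for vectors with i.i.d. entries [7], and Gaussian inputs are least favorable for squared error under a variance constraint [8]. To our knowledge, the worst-case SMI ratio over all priors has not been studied.

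This paper pursues two goals. The first is a lower bound on the SMI that holds for every prior in every dimension. The second is to find the largest DoF loss and the targets that cause it. The Gaussian bound turns out to fail in general: a single stream can lose about $\sqrt{N/2\pi}$ frames, rather than one.

Section II gives the model, and Section III states the results. Sections IV and V discuss precoding and numerical values, and Section VI concludes. Proofs are in the appendices.

## II. System Model

As in [3], the receiver observes
$$Y=H(\eta)FS+Z_0\in\mathbb C^{N_R\times N}.$$
The target parameters $\eta$ determine the response $H$. The precoder $F\in\mathbb C^{N_T\times K}$ is fixed, and $Z_0$ has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries. The signal $S\in\mathbb C^{K\times N}$, $K\le N$, is known to the receiver, and $\eta,S,Z_0$ are independent. The only assumption on the prior is $\mathbb E\|H\|^2<\infty$. We call $S$ *Gaussian* if its entries are i.i.d. $\mathcal{CN}(0,1/N)$. Logarithms are natural.

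Put $G=\sigma^{-1}F^{\mathrm H}H^{\mathrm H}\in\mathbb C^{K\times N_R}$. For $W\succeq0$, define
$$f(W)=I(G;W^{1/2}G+Z),$$
where $Z$ has i.i.d. $\mathcal{CN}(0,1)$ entries. The SMI with the random signal, and the SMI with a deterministic signal satisfying $SS^{\mathrm H}=t\mathbf I$, are
$$I_r=I(\eta;Y|S)=\mathbb Ef(SS^{\mathrm H}),\qquad I_d(t)=f(t\mathbf I).$$
Write $I_d=I_d(1)$. For Gaussian $S$, concavity of $f$ gives $I_r\le I_d$ [2].

The sensing DoF of [3] is the high-SNR limit of $NI_r/I_d$. For a fixed Gaussian prior this limit equals $N$, because both terms have the same pre-log. We therefore study the worst-case loss with Gaussian $S$,
$$L(K,N)=\sup\,N\left(1-\frac{I_r}{I_d}\right).$$
The supremum is over all antenna numbers, priors, precoders and noise powers with $I_d>0$.

## III. Sensing Mutual Information

### A. Lower bound of SMI

**Proposition 1.** *Suppose that $W=SS^{\mathrm H}$ is almost surely invertible and that its law is invariant under unitary conjugation. Let $\gamma=1/[W^{-1}]_{11}$. For every prior with finite second moment,*
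$$I_r\ge\mathbb E\,I_d(\gamma).\tag{1}$$
*For Gaussian $S$, $\gamma$ has the law of $\Gamma_{N-K+1}/N$, where $\Gamma_n$ is a sum of $n$ independent unit exponentials.*

*Proof:* See Appendix A. ∎

Here $\gamma$ is the gain of a zero-forcing receiver, whose law is classical [9]. If the rows of $G$ are independent, (1) follows by processing each row separately. For a target, however, the rows are dependent, and the right side of (1) credits them with joint processing, independent noises and one common gain. Proposition 1 shows that the correlated noise left by zero forcing is never worse on average. Equivalently, a unitarily invariant MIMO channel is more capable than a scalar block-fading channel with gain $\gamma$.

### B. Sensing DoF loss

Let $c_N=N^{N+1}e^{-N}/N!$, so that $\sqrt N/e\le c_N\le\sqrt{N/2\pi}$ and $c_N\sim\sqrt{N/2\pi}$.

**Proposition 2.** *For all $1\le K\le N$,*
$$\max\left\{c_N,\frac K{14}\right\}\le L(K,N)\le\min\left\{c_N+K-1,\ \tfrac12\sqrt{KN}\right\}.\tag{2}$$

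*Proof:* See Appendix B. ∎

Thus $L(1,N)=c_N$ exactly, and $L\sim\sqrt{N/2\pi}$ whenever $K=o(\sqrt N)$. In all cases $L$ has order $K+\sqrt N$, and $I_r\ge I_d/2$.

The loss $c_N$ is approached by a single target of known signature that is present with small probability. Its SMI grows almost linearly with power until detection becomes reliable, and then saturates. At that threshold, downward power fluctuations lose information and upward ones recover almost none.

This effect cannot occur for Gaussian priors. For those, $I_d(e^x)$ is convex in $x$. Since $\exp(\mathbb E\log\Gamma_n)\ge n-\frac12$, (1) gives
$$I_r\ge I_d\!\left(\tfrac{N-K+1/2}{N}\right)\ge\tfrac{N-K+1/2}{N}\,I_d .$$
This is a finite-dimensional form of the $K$-frame bound in [3], valid for any target covariance.

### C. Asymptotic behavior with many streams

Let $\mu_\beta$ be the Marchenko–Pastur law with mean one and variance $\beta\in(0,1]$. Define
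$$\kappa(\beta)=\inf_{t>0}\frac{\int\log(1+t\lambda)\,d\mu_\beta(\lambda)}{\log(1+t)},\qquad \theta=\max_{0<u<1}\frac{u^2}{-\log(1-u)}.$$

**Proposition 3.** *Let $K,N\to\infty$ with $K\le N$.*

1. *If $K/N\to0$ and $K/\sqrt N\to\infty$, then $L(K,N)/K\to\theta/2$.*
2. *If $K/N\to\beta\in(0,1]$, then $L(K,N)/N\to1-\kappa(\beta)$.*

*Both limits are approached with $N_R=1$ and $G\sim\mathcal{CN}(0,t\mathbf I)$ for suitable $t$.*

*Proof:* See Appendix C. ∎

Hence the Gaussian model is asymptotically the worst case when $K\gg\sqrt N$. The competing priors and the number of receive antennas may vary arbitrarily with $K$ and $N$.

## IV. SMI-Oriented Precoding Design

Fix a prior and any feasible set of $K$-stream precoders that do not depend on $S$. If $F_d$ maximizes the deterministic SMI, then for Gaussian $S$ and every feasible $F$,
$$I_r(F_d)\ge\Big(1-\frac LN\Big)I_d(F_d)\ge\Big(1-\frac LN\Big)I_r(F).$$
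A design that ignores the randomness therefore attains at least the fraction $1-(K-1)/N-1/\sqrt{2\pi N}$ of the optimum, and never less than half.

## V. Numerical Values

We have $c_7\approx1.04$ and $c_{1024}\approx12.8$. The $K$-frame bound thus already fails at $K=1$, $N=7$. For many streams, $\theta/2\approx0.204$. The Shannon transform of $\mu_1$ [10] gives
$$\kappa(1)=\inf_{w>1}\frac{2\log w-1+1/w}{\log(w^2-w+1)}\approx0.786.$$
Large square Gaussian signals therefore retain at least about $78.6\%$ of the deterministic SMI for every target.

## VI. Conclusion

Over all target priors with finite second moment, Gaussian signals lose on the order of $K+\sqrt N$ frames in the worst case. Rare targets are asymptotically extremal for $K\ll\sqrt N$, and white Gaussian targets for $K\gg\sqrt N$. The constant in the transition $K\asymp\sqrt N$ and the exact value of $L(K,N)$ for $K\ge2$ remain open. The results concern all the parameters that determine $H$, and do not cover nuisance parameters.

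## Appendix A: Proof of Proposition 1

### 1) Preliminaries

It suffices throughout to treat bounded $G$. Indeed, let $\mathcal B=\{\|G\|_F>M\}$ and replace $G$ by zero on $\mathcal B$. By conditioning on the indicator of $\mathcal B$, this changes $f(W)$ by at most
$$h_2(\Pr\mathcal B)+\|W\|\,\mathbb E[\|G\|_F^2 1_{\mathcal B}],$$
where $h_2$ is the binary entropy. This tends to zero as $M\to\infty$.

The *real form* of a complex array is the vector of its real and imaginary parts, multiplied by $\sqrt2$. In this form the noise is standard, and Hermitian matrices act as real symmetric operators. Let $\Sigma$ be the posterior covariance of the real form of $G$. The function $f$ is continuous, and for $W\succ0$ it is $C^2$ with [11], [12]
$$Df[\Delta]=\tfrac12\mathbb E\operatorname{tr}(\Sigma\Delta),\qquad D^2f[\Delta,\Delta']=-\tfrac12\mathbb E\operatorname{tr}(\Sigma\Delta\Sigma\Delta').\tag{3}$$
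Consequently $f$ is nondecreasing and concave, with $f(0)=0$, and
$$f(A+B+C)-f(A+B)\le f(A+C)-f(A),\qquad A,B,C\succeq0.\tag{4}$$

Define $\Phi(W)=\mathbb Ef(UWU^{\mathrm H})$, with $U$ Haar unitary. It has the same properties, and (3) holds for it with $U^{\mathrm H}G$ in place of $G$ and $U$ known. We also write $\Phi(\lambda)$ for this symmetric function of the eigenvalues, and $\Phi_i,\Phi_{ij}$ for its partial derivatives. By (3), all $\Phi_{ij}\le0$.

### 2) An inequality for the posterior covariance

The next proof uses a divergence-free tensor, in the manner of the Newton tensors of a Hessian [13].

**Lemma 1.** *Let $x$ be a bounded real vector, $y=x+z$ with independent standard Gaussian $z$, and $\Sigma=\operatorname{Cov}(x|y)$. Let $\Omega$ be antisymmetric and orthogonal. Then $R=\mathbb E\operatorname{tr}(\Omega^{\mathrm T}\Sigma\Omega\Sigma)$ satisfies*
$$0\le R\le\min\{\mathbb E\operatorname{tr}\Sigma,\ 2\theta I(x;y)\}.$$

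*Proof:* Assume $\mathbb Ex=0$. Let $p$ be the density of $y$, and let $\mu(y)=\mathbb E[x|y]$. Then $\nabla\log p=\mu-y$ and $\nabla\mu=\Sigma$, so $\Sigma$ is the Hessian of a smooth function $\varphi$.

The matrix $T=\Omega^{\mathrm T}\Sigma\Omega$ is positive semidefinite, so $R\ge0$. It is also divergence-free, by antisymmetry of $\Omega$:
$$\sum_i\partial_iT_{ij}=\sum_{i,k,l}\Omega_{ki}\varphi_{ikl}\Omega_{lj}=0.$$
Integration by parts gives $\mathbb E[(y-\mu)^{\mathrm T}Tw]=\mathbb E\operatorname{tr}(T\nabla w)$ for $w=y$ and for $w=y-\mu$. These two expectations equal $\mathbb E\operatorname{tr}\Sigma$ and $\mathbb E\operatorname{tr}\Sigma-R$, respectively.

Since $x^{\mathrm T}\Omega x=0$, we also have
$$\mathbb E[y^{\mathrm T}Ty]=\mathbb E\operatorname{Var}(x^{\mathrm T}\Omega y\,|\,y)\le\mathbb E(x^{\mathrm T}\Omega z)^2=\operatorname{tr}\operatorname{Cov}(x).$$
Expanding $\mathbb E[(y-\mu-\alpha y)^{\mathrm T}T(y-\mu-\alpha y)]\ge0$ now yields, for real $\alpha$,
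$$R\le(1-2\alpha)\,\mathbb E\operatorname{tr}\Sigma+\alpha^2\operatorname{tr}\operatorname{Cov}(x).\tag{5}$$
The choice $\alpha=0$ gives the first upper bound.

For the second, let $m(s)$ be the minimum mean-square error of $x$ at SNR $s$. The observation $y$ is equivalent to two observations with independent noises and SNRs $1-s$ and $s$. Condition on the first, and apply (5) to $\sqrt s\,x$. For $\alpha\neq0$ this gives
$$m(1-s)\ge\frac{sR+(2\alpha-1)m(1)}{\alpha^2}.$$
Take $\alpha=1-us$, where $u$ is the maximizer defining $\theta$. With $\ell=-\log(1-u)$, stationarity gives $u/(1-u)=2\ell$. Hence
$$\int_0^1\frac{s\,ds}{\alpha^2}=\frac1{u^2}\Big(\frac u{1-u}-\ell\Big)=\frac1\theta,\qquad\int_0^1\frac{2\alpha-1}{\alpha^2}\,ds=\frac1u\Big(2\ell-\frac u{1-u}\Big)=0.$$
By (3), $2I(x;y)=\int_0^1m(s)\,ds\ge R/\theta$. ∎

### 3) Inequalities for two eigenvalues

Let $\lambda$ have positive coordinates, with $\lambda_i\ne\lambda_j$. Put $M_{ij}=(\Phi_j-\Phi_i)/(\lambda_i-\lambda_j)$. Let $D_{ij}$ be the decrease of $\Phi$ when $\lambda_i$ and $\lambda_j$ are both set to zero.

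**Lemma 2.** *We have*
$$\lambda_i\lambda_j(M_{ij}+\Phi_{ij})\le\lambda_i\Phi_i+\lambda_j\Phi_j,\tag{6}$$
$$\lambda_i\lambda_j(M_{ij}+2\Phi_{ij})\le\tfrac\theta2D_{ij}.\tag{7}$$

*Proof:* Let $\Lambda=\operatorname{diag}(\lambda)$. Let $\hat x$ be the real form of rows $i,j$ of $\Lambda^{1/2}U^{\mathrm H}G$, and let $\hat\Sigma$ be its posterior covariance given $U$ and all noisy rows.

Let $\sigma_0=\mathbf I_2$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, with $\sigma_3=\operatorname{diag}(1,-1)$. They act on these two rows. The real operator $\Omega_a$ representing $\mathrm i\sigma_a$ is antisymmetric and orthogonal. Define
$$q_a=\tfrac12\mathbb E\operatorname{tr}(\sigma_a\hat\Sigma\sigma_a\hat\Sigma),\qquad r_a=\tfrac12\mathbb E\operatorname{tr}(\Omega_a^{\mathrm T}\hat\Sigma\Omega_a\hat\Sigma).$$
Apply Lemma 1 conditionally on $U$ and the other noisy rows. Using (3) and the chain rule, we obtain
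$$0\le r_a\le\min\{\lambda_i\Phi_i+\lambda_j\Phi_j,\ \theta D_{ij}\}.\tag{8}$$

By (3), $-q_a$ is the second derivative of $\Phi$ at $\Lambda$ in the direction $\Lambda^{1/2}\sigma_a\Lambda^{1/2}$. For $a=1,2$, a step $\epsilon$ in this direction shifts $\lambda_i,\lambda_j$ by $\pm\epsilon^2\lambda_i\lambda_j/(\lambda_i-\lambda_j)+O(\epsilon^4)$. Therefore
$$q_1=q_2=2\lambda_i\lambda_jM_{ij},\qquad q_0-q_3=-4\lambda_i\lambda_j\Phi_{ij}.\tag{9}$$

Conjugations by $\sigma_1,\sigma_2,\sigma_3$ are commuting orthogonal involutions on the space of real symmetric operators. Their product is conjugation by $\Omega_0$, because $\sigma_1\sigma_2\sigma_3=\mathrm i\sigma_0$. Decompose $\hat\Sigma$ into joint eigencomponents $\hat\Sigma_\varepsilon$, $\varepsilon\in\{\pm1\}^3$. Set $w_\varepsilon=\frac12\mathbb E\operatorname{tr}\hat\Sigma_\varepsilon^2\ge0$, $\varepsilon_0=1$ and $\chi=\varepsilon_1\varepsilon_2\varepsilon_3$. Then
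$$q_a=\sum_\varepsilon\varepsilon_aw_\varepsilon,\qquad r_a=\sum_\varepsilon\chi\varepsilon_aw_\varepsilon.$$
Every sign pattern satisfies
$$(1-\chi)(\varepsilon_1+\varepsilon_2+\varepsilon_3-1)\le0,\qquad(1-\chi)(\varepsilon_1+\varepsilon_2)\le2(1-\varepsilon_3).$$
Summing against $w_\varepsilon$ gives
$$q_1+q_2+q_3-q_0\le r_1+r_2+r_3-r_0,\qquad q_1+q_2-2(q_0-q_3)\le r_1+r_2.$$
Substituting (8) and (9) proves both claims. ∎

### 4) Completion of the proof

Put $v_k=1/\lambda_k$ and $\Psi(v)=\Phi(\lambda)$. Then (6) is equivalent to
$$\Psi_{ij}\le\frac{\Psi_i-\Psi_j}{v_i-v_j}.$$
Fix the other coordinates, write $(a,b)=(v_i,v_j)$, and let $w(a,b)=(a-b)\Psi(a,b)$. The inequality says that $\partial_a\partial_bw\le0$ for $a>b$. Thus $\partial_aw(a,b)\ge\partial_aw(a,a)=\Psi(a,a)$, and integration gives
$$\Psi(a,b)\ge\frac1{a-b}\int_b^a\Psi(\xi,\xi)\,d\xi.\tag{10}$$

Starting from $v^{(0)}=v$, repeatedly replace a largest and a smallest coordinate by one common uniform point between them. Such averaging chains appear in [14], and the invariant used below is a Dirichlet average [15]. By (10), $\mathbb E\Psi(v^{(n)})\le\Psi(v)$ for all $n$.

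The sum of the coordinates is a bounded martingale. Its increments have conditional variance $(\max_k v_k^{(n)}-\min_k v_k^{(n)})^2/3$, so this range tends to zero almost surely. The intervals spanned by the coordinates are nested. Hence all coordinates converge to one limit $\xi_\infty$, and
$$\Psi(v)\ge\mathbb EI_d(1/\xi_\infty).$$

To identify the limit, let $d$ be an independent uniform point of the probability simplex. The ratio $d_i/(d_i+d_j)$ is uniform, and is independent of $d_i+d_j$ and the other coordinates. Each step therefore preserves the law of $\sum_kd_kv_k^{(n)}$. It follows that $\xi_\infty$ has the law of $\sum_kd_kv_k$, which is the law of $[(U\Lambda U^{\mathrm H})^{-1}]_{11}$.

This proves (1) for a fixed spectrum, first for bounded $G$ and then for all $G$ by truncation. Averaging over the spectrum completes the proof. For Gaussian $S$, $\gamma$ is the squared distance of the first row of $S$ from the span of the others, which has the stated law. ∎

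## Appendix B: Proof of Proposition 2

**Lemma 3.** *For $\lambda\in[0,\infty)^K$,*
$$\Phi(\lambda)\ge\frac{I_d}K\sum_i\min(\lambda_i,1).\tag{11}$$
*If at least $n\ge1$ coordinates are at least $c\in(0,1]$, then raising a zero coordinate to $x$ increases $\Phi$ by at most $\max(x/c,1)\,I_d/n$.*

*Proof:* Let $\phi_c(k)$ be the value of $\Phi$ at $k$ copies of $c$ and $K-k$ zeros. By (4) and symmetry, $\phi_c$ is concave in $k$; this is the Han-type inequality also used in [6]. Thus $\phi_1(k)\ge kI_d/K$. Writing $\min(\lambda_i,1)=\int_0^11_{\{\lambda_i>s\}}ds$ and using monotonicity and concavity gives (11).

For the second claim, (4), monotonicity and concavity bound the increase by $\max(x/c,1)[\phi_c(n+1)-\phi_c(n)]$. The bracket is at most $\phi_c(n)/n\le I_d/n$. ∎

*Upper bounds.* Concavity and monotonicity give $I_d(t)\ge\min(t,1)I_d$. Proposition 1 then yields
$$L\le\mathbb E(N-\Gamma_{N-K+1})_+\le\mathbb E(N-\Gamma_N)_++K-1=c_N+K-1.$$
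The matrix $W=SS^{\mathrm H}$ has the standard moments
$$\mathbb EW=\mathbf I,\qquad\frac1K\mathbb E\operatorname{tr}(W-\mathbf I)^2=\frac KN,\qquad\frac1K\mathbb E\operatorname{tr}(W-\mathbf I)^3=\frac{K^2+1}{N^2}.\tag{12}$$
Hence (11) gives $1-I_r/I_d\le\frac1{2K}\mathbb E\sum_i|\lambda_i-1|\le\frac12\sqrt{K/N}$.

*Rare targets.* This example is a scalar instance of the all-or-nothing phenomenon [16]. Take $N_R=1$ and $G=\sqrt\rho\,Be_1$, where $B$ is Bernoulli with mean $\epsilon=e^{-\rho}$. Bounding information by received energy and by entropy gives
$$f(W)\le\epsilon\min\{\rho W_{11},\rho+1\}.$$
At $W=\mathbf I$, let $P_b$ be the output law given $B=b$. The marginal output law is at most $P_0+\epsilon P_1$. Under $P_1$, $\log(dP_1/dP_0)=\rho+\sqrt{2\rho}\,\zeta$ with $\zeta$ standard normal. Therefore
$$I_d\ge-\epsilon\,\mathbb E\log\big(e^{-\rho-\sqrt{2\rho}\zeta}+e^{-\rho}\big)\ge\epsilon\big(\rho-\log2-\sqrt{2\rho}\big).$$
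Since $W_{11}$ has the law of $\Gamma_N/N$, letting $\rho\to\infty$ gives $L\ge\mathbb E(N-\Gamma_N)_+=c_N$.

*White Gaussian targets.* For $G\sim\mathcal{CN}(0,t\mathbf I)$ we have $f(W)=\log|\mathbf I+tW|$. Put $u=t/(1+t)$. Apply $\log(1+x)\le x-x^2/2+x^3/3$ at $x=u(\lambda_i-1)$, and use (12):
$$L\ge\frac{u^2K/2-u^3(K^2+1)/(3N)}{-\log(1-u)}.\tag{13}$$
Since $(K^2+1)/N\le2K$, the choice $u=1/3$ gives $L\ge K/14$. ∎

## Appendix C: Proof of Proposition 3

The lower bound on $L$ in part 1 follows from (13). In part 2, it follows from the same Gaussian prior and the Marchenko–Pastur theorem [10], with uniform integrability supplied by (12). It remains to prove the upper bounds.

### 1) The case $\sqrt N\ll K\ll N$

All constants $C$ and all $o(1)$ terms are independent of the prior. With probability at least $1-2e^{-K}$, we have $\|W-\mathbf I\|\le C\sqrt{K/N}$. This is [17, Theorem 4.6.1], applied to the stacked real and imaginary parts of $S$.

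Fix a spectrum $\lambda$ in this event, with mean $\bar\lambda$ and variance $s^2$. Put $\epsilon=N^{-1/2}$ and
$$h(\rho,t)=\Phi\big(t[\bar\lambda\mathbf1+\rho(\lambda-\bar\lambda\mathbf1)]\big),\qquad0\le\rho\le1,\quad1-\epsilon\le t\le1.$$
Evaluating $M_{ij}$ at the argument of $\Phi$, and omitting pairs with equal eigenvalues, we have
$$\partial_\rho h=-\frac{\rho t^2}K\sum_{i<j}(\lambda_i-\lambda_j)^2M_{ij}.$$
All coordinates of that argument are $1+o(1)$. Lemma 3 therefore gives $D_{ij}\le(2+o(1))I_d/K$, and (7) gives
$$M_{ij}\le(\theta+o(1))\frac{I_d}K+2|\Phi_{ij}|.$$
We now use three facts:

- $\sum_{i<j}(\lambda_i-\lambda_j)^2=K^2s^2$;
- $(\lambda_i-\lambda_j)^2\le CK/N$;
- $\sum_{i,j}|\Phi_{ij}|\le C(-\partial_t^2h)$, because every $\Phi_{ij}\le0$.

Together they imply
$$-\partial_\rho h\le(\theta+o(1))\rho s^2I_d+\frac CN(-\partial_t^2h).$$
As $h$ is nondecreasing and concave in $t$,
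$$\int_{1-\epsilon}^1(-\partial_t^2h)\,dt\le\partial_th(\rho,1-\epsilon)\le CI_d.$$
Integrate over $\rho$ and average over $t$. Since $\Phi(\lambda)\ge h(1,t)$ and $h(0,t)=I_d(t\bar\lambda)$,
$$\frac{\Phi(\lambda)}{I_d}\ge1-\epsilon-|\bar\lambda-1|-\Big(\frac\theta2+o(1)\Big)s^2-\frac C{N\epsilon}.$$
Finally, $\mathbb Es^2\le K/N$ and $\mathbb E|\bar\lambda-1|\le(KN)^{-1/2}$. Thus
$$L\le(\theta/2+o(1))K+C\sqrt N+2Ne^{-K}=(\theta/2+o(1))K.$$

### 2) The case $K/N\to\beta$

We show that a few added eigenvalues contribute almost additively, using the averaging idea of the pinning lemma [18]. Inequality (4) then forces operator monotonicity; compare [19]. We use the following form of Löwner's theorem [20]: a nonnegative operator-decreasing function on $(0,\infty)$ equals
$$c+\int_{[0,\infty)}\frac{d\nu(z)}{x+z}$$
for some $c\ge0$ and some positive measure $\nu$.

*Discretization.* Write $\kappa=\kappa(\beta)$, which is at least $\int\min(\lambda,1)\,d\mu_\beta>0$. Let $Q\le4$ be the quantile function of $\mu_\beta$. Fix a large integer $q$. Let $a$ be the list $a_k=Q(k/q)$, $1\le k\le q-2$, and let $b$ consist of $p=\lfloor\kappa q\rfloor-8$ ones. For large $q$, both lists contain an entry at least one. For all $t>0$,
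$$\sum_k\log(1+ta_k)\ge q\int\log(1+t\lambda)\,d\mu_\beta-2\log(1+4t)\ge p\log(1+t).\tag{14}$$

Set $m=\lceil\sqrt K\rceil$, $r=K^{1/4}$ and $n=\lfloor(K-2m)/q\rfloor$. Superscripts on lists denote repetition. Lists are identified with diagonal matrices and padded with zeros to size $K$.

By the Marchenko–Pastur theorem, the ordered spectrum of $W$ dominates the ordered list $a^n$ with probability tending to one. It therefore suffices to prove, along any sequence of bounded priors, that
$$\liminf\Phi(a^n)/I_d\ge p/q.\tag{15}$$
Letting $q\to\infty$ will then finish the proof.

*Approximate additivity.* Let $B_{j,\ell}=(a^j,b^{n-1-j},r^\ell)$. For $A\succeq0$ of size at most $m$, define
$$\psi_K(A)=\frac1{mI_d}\sum_{j=0}^{n-1}\sum_{\ell=0}^{m-1}\big[\Phi(A\oplus B_{j,\ell})-\Phi(B_{j,\ell})\big].$$
This function is unitarily invariant, nondecreasing and concave, and it satisfies (4). Each $B_{j,\ell}$ has at least $n-1$ entries that are at least one. So Lemma 3 gives $0\le\psi_K(x)\le2\max(x,1)$ for scalars $x\ge0$.

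Fix $k$, and let $x_1,\dots,x_k\in[0,r]$. By (4), the defect
$$\sum_i\psi_K(x_i)-\psi_K(\operatorname{diag}(x_1,\dots,x_k))$$
is nonnegative and nondecreasing in each $x_i$. Put $d_{j,\ell}=\Phi(B_{j,\ell+1})-\Phi(B_{j,\ell})$, which lies in $[0,rI_d/(n-1)]$ by Lemma 3. Evaluating the defect at $x_i=r$ and telescoping in $\ell$ bounds it by
$$\frac1{mI_d}\sum_{j,\ell}\sum_{i=0}^{k-1}(d_{j,\ell}-d_{j,\ell+i})\le\frac{k^2r}m\longrightarrow0.$$

*The limit function.* By Helly's theorem, every subsequence has a further subsequence along which the scalar functions $\psi_K$ converge pointwise on $[0,\infty)$. The limit $\psi$ is nonnegative, nondecreasing and concave. By approximate additivity, $\psi_K(A)\to\operatorname{tr}\psi(A)$ for every fixed $A\succeq0$. Hence $\operatorname{tr}\psi$ satisfies (4) in every dimension.

Let $\psi_\delta(x)$ be the average of $\psi(x+y)$ against a smooth probability density supported on $y\in[\delta,2\delta]$. Then $\operatorname{tr}\psi_\delta$ also satisfies (4). Differentiating (4) at $C=0$ gives $\psi_\delta'(A+B)\preceq\psi_\delta'(A)$. Löwner's theorem applies to $\psi_\delta'$, and $\nu$ has no atom at zero because $\psi_\delta'$ is bounded there. Consequently
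$$\psi_\delta(x)=\psi_\delta(0)+cx+\int\log(1+x/z)\,d\nu(z).$$
Combine (14), its limit as $t\to0$, and $q-2\ge p$. These give $\sum_k\psi_\delta(a_k)\ge p\,\psi_\delta(1)$. Since $\psi$ is continuous on $(0,\infty)$, the same holds for $\psi$. Along the subsequence, therefore,
$$\lim\,[\psi_K(a)-\psi_K(b)]\ge0.$$

On the other hand, telescoping in $j$ and applying both parts of Lemma 3 gives
$$\psi_K(a)-\psi_K(b)=\frac1{mI_d}\sum_{\ell=0}^{m-1}\big[\Phi(a^n,r^\ell)-\Phi(b^n,r^\ell)\big]\le\frac{\Phi(a^n)}{I_d}+\frac{mr}n-\frac{np}K.$$
As $mr/n\to0$ and $np/K\to p/q$, this proves (15). ∎
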